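\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}

\begin{document}

\title{The Exact $L_2$-$L_\infty$ Gain of the Weighted Try-Once-Discard Protocol in Its Own Weighted Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The weighted try-once-discard (WTOD) protocol transmits, at each step, the one of $N$ sensor nodes with the largest weighted error. We compute its energy-to-peak gain from the increments of the measured signal to the network-induced error. The initial error is zero, and both signals are measured with the weights of the protocol. With zero-order hold the gain $\gamma$ satisfies $\gamma^2(\gamma^2+1)=\lfloor N^2/4\rfloor$. For odd $N$ this gives $\gamma^2=(N-1)/2$, and the squared gain to the worst single node is the harmonic number $H_{(N-1)/2}$. For Round-Robin both numbers are $N-1$. No deterministic causal protocol improves on WTOD in either sense. The proof shows that the sorted errors of WTOD obey Round-Robin dynamics. It also covers prediction with a common scalar factor and, for zero-order hold, gives the exact $\ell_2$ gain, which is asymptotically $\pi$ times smaller than the standard bound. For randomized protocols with zero-order hold and deterministic inputs, we find the optimal mean-square peak gain, and we give a centralized protocol whose worst-node gain is less than $3$ for every $N$.
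\end{abstract}

\section{Introduction}

When several sensors share one channel, an estimator receives one fresh measurement per step and holds the others. The Round-Robin protocol (RRP) visits the nodes cyclically. The try-once-discard protocol of Walsh, Ye and Bushnell \cite{WYB} serves the node whose held value is least accurate. Zou and Chen \cite{ZC} combine its weighted form with the $L_2$-$L_\infty$ index, and propose sufficient conditions for estimating Markovian jumping neural networks (MJNNs) with partially known transition probabilities. This combination raises a question that precedes any choice of plant or estimator: \emph{what is the $L_2$-$L_\infty$ gain of the WTOD protocol itself, and can another protocol do better?}

The usual analysis of WTOD rests on the observation of Ne\v{s}i\'c and Teel \cite{NT} that a transmission multiplies the error norm by at most $\lambda=\sqrt{(N-1)/N}$. This contraction underlies the transmission-interval bounds of \cite{NT,CTN,HTWN} and the time-delay conditions of \cite{LFH} for general $N$. It bounds the squared $L_2$-$L_\infty$ gain by $N-1$, which is exactly the value for RRP, so it certifies no benefit from looking at the errors. Sharper estimates exist for protocols that visit every node within a bounded time \cite{TNT}, but WTOD can neglect a node forever. For a given linear plant, the selection rule can also be put into a numerical test by the S-procedure \cite{DHWH}.

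The closest precursor of our method is due to Liu, Fridman and Hetel \cite{LFH}. They show that for $N=2$ one set of stability conditions covers both WTOD and RRP, and for larger $N$ they extend those conditions to RRP only. In a related direction, Antunes and Hespanha \cite{AH} prove limits on what event-triggered sampling can gain over periodic sampling in the $\ell_2$ sense.

Another line of work concerns cup games, in which an adversary pours one unit of water per step into $N$ cups and a player empties one cup. Emptying the fullest cup keeps the backlog $O(\log N)$ \cite{DS}. The greedy rule is exactly optimal in versions where the player removes one unit from each chosen cup \cite{KN}, and randomization helps against an oblivious adversary \cite{DR,BFK}. Our adversary has one quadratic budget for all time, which leads to different extremal inputs. We borrow two ideas from this literature: averaging over the fullest cups \cite{DS} and random thresholds \cite{BFK}.

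To our knowledge, the gains of WTOD have not been computed before. Throughout, input and error are measured with the weights of the protocol. The contributions are as follows.
\begin{description}
\item[1] Sorting the errors turns WTOD into RRP restricted to a cone. As a consequence, WTOD is minimax optimal among deterministic causal protocols (Theorem~\ref{t:rank}).
\item[2] We find the exact $L_2$-$L_\infty$ gain to the $s$ largest node errors, for all $s$ and $N$ and any common prediction factor $a>0$ (Theorem~\ref{t:peak}). For a bank of identical first-order plants, no estimator improves on it under a deterministic protocol driven by error magnitudes and past packets (Theorem~\ref{t:est}).
\item[3] For zero-order hold we find the exact $\ell_2$ gain and its continuous-time analogue (Theorems~\ref{t:l2} and~\ref{t:ct}). Under a norm bound on the error derivative, the resulting transmission interval for $L_2$ stability is at least $2.26$ times the bound of \cite{CTN}, and this guaranteed factor tends to $\pi$.
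\item[4] For zero-order hold and deterministic inputs, the best randomized protocol has squared mean-square peak gain asymptotic to $4N/\pi^2$. A centralized randomized protocol has worst-node gain below $3$, whereas every deterministic protocol has at least $\sqrt{\ln N-O(1)}$ (Theorem~\ref{t:rand}).
\end{description}

\noindent\textbf{Notations.} A vector $\xi$ has blocks $\xi_1,\dots,\xi_N$ of arbitrary positive dimensions, with $N\ge2$. Given weights $Q_m>0$, put $|\xi_m|^2=\xi_m^TQ_m\xi_m$ and $\|\xi\|^2=\sum_m|\xi_m|^2$. The vector $\xi^*\in\mathbb{R}^N$ lists the numbers $|\xi_m|$ in nonincreasing order, and $\|\xi\|_{(s)}=(\sum_{j\le s}(\xi_j^*)^2)^{1/2}$, which is a norm. Vectors indexed by rank, such as $\xi^*$, carry the Euclidean norm and are compared componentwise. We write $Sv=(v_2,\dots,v_N,0)$ and $H_p=\sum_{i=1}^p1/i$. The vector $\mathbf 1_s$ consists of $s$ ones followed by zeros.

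\section{Model Description and Lemmas}

\subsection{The Measurement Model}

In \cite{ZC} the signal $y(k)$ is the output of a delayed MJNN. Here it is an arbitrary sequence. At step $k\ge1$ one node $o(k)$ transmits, and the receiver forms
\begin{equation}\label{hold}
\bar y(k)=\Phi_{o(k)}y(k)+a(I-\Phi_{o(k)})\bar y(k-1),\qquad \bar y(0)=y(0),
\end{equation}
where $\Phi_m$ is the projection onto block $m$ and $a>0$. The case $a=1$ is the zero-order hold of \cite{ZC}. Define the input $d(k)=y(k)-ay(k-1)$ and the error $e(k)=y(k)-\bar y(k)$. Then $e(0)=0$ and
\begin{equation}\label{err}
e^-(k)=ae(k-1)+d(k),\qquad e(k)=(I-\Phi_{o(k)})e^-(k).
\end{equation}
The input energy is $\En(k)=\sum_{j=1}^k\|d(j)\|^2$.

\subsection{The Protocol}

A \emph{deterministic protocol} is any rule that chooses $o(k)$ as a function of $d(1),\dots,d(k)$. The WTOD protocol chooses
\[
o(k)\in\arg\max_m|e_m^-(k)|,
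\]
with ties broken in any way. A \emph{randomized protocol} is a deterministic protocol drawn at random, independently of the input.

\subsection{The Performance Index}

For a deterministic protocol and $1\le s\le N$, we seek the least constant $G$ such that
\begin{equation}\label{index}
\|e(k)\|_{(s)}^2\le G\,\En(k)\quad\text{for all inputs and all }k.
\end{equation}
For $s=N$ this is the squared $L_2$-$L_\infty$ gain. For $s=1$ it is the squared gain to the worst node. Two standard lemmas are needed.

\begin{lemma}\label{l:sort}
For all $\xi,\zeta$, we have $\|\xi^*-\zeta^*\|\le\|\xi-\zeta\|$.
\end{lemma}
\begin{proof}
We have $\|\xi-\zeta\|^2\ge\sum_m(|\xi_m|-|\zeta_m|)^2$, and $\sum_m|\xi_m||\zeta_m|\le\sum_j\xi_j^*\zeta_j^*$ by the rearrangement inequality.
\end{proof}

\begin{lemma}[Wirtinger inequalities \cite{FTT,HLP}]\label{l:wirt}
Put
\[
\kappa=\Big(2\sin\frac{\pi}{4N-2}\Big)^{-1}.
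\]
\textup{(i)} If $z_0=0$, then $\sum_{i=1}^{N-1}z_i^2\le\kappa^2\sum_{i=1}^{N-1}(z_i-z_{i-1})^2$. Equality holds for the increasing sequence $z_i=\sin\frac{i\pi}{2N-1}$, $0\le i\le N-1$.

\noindent\textup{(ii)} If $z$ is absolutely continuous on $[0,h]$ and $z(0)=0$, then $\int_0^hz^2\le(2h/\pi)^2\int_0^h\dot z^2$. Equality holds for $z(t)=\sin\frac{\pi t}{2h}$.
\end{lemma}

\section{Main Results}

We first remove the switching. A \emph{profile} is a sequence $v(0)=0,v(1),\dots,v(T)$ in the cone $\{v_1\ge\dots\ge v_N\ge0\}$. Its input is defined by
\begin{equation}\label{profile}
v(k)=aSv(k-1)+\delta(k),
\end{equation}
and its \emph{cost} is $\sum_k\|\delta(k)\|^2$. Equation \eqref{profile} is the error equation of RRP with the nodes listed in the order of their next transmissions.

\begin{theorem}\label{t:rank}
\textup{(i)} Under WTOD, $v(k)=e^-(k)^*$ is a profile with $e(k)^*=Sv(k)$ and $\|\delta(k)\|\le\|d(k)\|$ for all $k$.

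\noindent\textup{(ii)} For every profile and every deterministic protocol, there is an input with $\|d(k)\|\le\|\delta(k)\|$ and $e(k)^*\ge Sv(k)$ for all $k$.
\end{theorem}

\begin{proof}
(i) WTOD replaces a largest block by zero, so $e(k)^*=Sv(k)$. Now apply Lemma~\ref{l:sort} to $e^-(k)$ and $ae(k-1)$.

(ii) Fix a unit vector in each block. All inputs, and hence all errors, will be nonnegative multiples of these vectors. Suppose that $e(k-1)^*\ge Sv(k-1)$. Give the node of rank $j$ in $e(k-1)$ an input of size $\max\{\delta_j(k),0\}$. Its error becomes at least $v_j(k)$, so $e^-(k)^*\ge v(k)$. Whichever block the protocol sets to zero, $e(k)_j^*\ge e^-(k)_{j+1}^*\ge v_{j+1}(k)$ for $j<N$. This completes the induction.
\end{proof}

Thus any sorted error history of WTOD can be matched or exceeded under any other deterministic protocol, by an input that is no larger at any step. The next theorem computes the resulting minimax value. Put
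\[
\sigma_0=0,\qquad \sigma_{i+1}=a^2\sigma_i+1,\qquad \psi(r)=\frac1r-\frac1{a^2r+1}.
\]

\begin{theorem}\label{t:peak}
Let $a>0$. The equation
\begin{equation}\label{root}
\sum_{i=1}^{N-1}\psi(\min\{g,\sigma_i\})=1
\end{equation}
has a unique root $g\in(0,\sigma_{N-1})$. Define $n$ by $\sigma_{n-1}\le g<\sigma_n$, let $p=N-n$, and set
\begin{equation}\label{Gs}
G_s=g\quad(p\le s\le N),\qquad G_s=\frac{s}{s+1}\,(a^2G_{s+1}+1)\quad(1\le s<p).
\end{equation}
Then WTOD satisfies \eqref{index} with $G=G_s$, and no deterministic protocol satisfies it with a smaller constant.
\end{theorem}

\begin{proof}
We have $\psi(\sigma_i)=1/\sigma_i-1/\sigma_{i+1}$. The left side of \eqref{root} is continuous, tends to infinity as $g\to0$, and equals $1-1/\sigma_N$ at $g=\sigma_{N-1}$. So a root exists. Fix any root; uniqueness will follow once it is identified with the least constant for $s=N$. Telescoping \eqref{root} gives
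\begin{equation}\label{balance}
p\,\psi(g)=1/\sigma_n.
\end{equation}
In particular $\psi(g)>0$.

\emph{Step 1: the upper bound for $s\ge p$.} Put $R_j=\min\{g,\sigma_{N-j}\}$, so that $R_j=g$ for $j\le p$ and $R_j=\sigma_{N-j}$ for $j>p$. We use a storage function that weights each node by its current rank:
\[
V(k)=\sum_{j=1}^{N-1}\frac{(e(k)_j^*)^2}{R_j}.
\]
With the notation of Theorem~\ref{t:rank}(i), write $u=e(k-1)^*$ and $v=v(k)=au+\delta$. The Cauchy--Schwarz inequality gives $v_j^2\le(a^2R_j+1)(u_j^2/R_j+\delta_j^2)$ for $j<N$. Also $v_N=\delta_N$ and $R_N=0$. Therefore
\begin{equation}\label{flow}
\sum_{j=1}^N\frac{v_j^2}{a^2R_j+1}\le V(k-1)+\|d(k)\|^2.
\end{equation}
Subtract $V(k)=\sum_{j=2}^Nv_j^2/R_{j-1}$ from the left side of \eqref{flow}. The terms with $j\ge p+2$ cancel, since $a^2R_j+1=R_{j-1}$ for them. By \eqref{balance}, what remains is
\begin{align*}
\sum_{j=1}^p\frac{v_j^2}{a^2g+1}+\frac{v_{p+1}^2}{\sigma_n}-\sum_{j=2}^{p+1}\frac{v_j^2}{g}
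&=\frac{v_1^2-v_{p+1}^2}{g}-\psi(g)\sum_{j=1}^p(v_j^2-v_{p+1}^2)\\
&\ge\Big(\frac1g-\frac1{\sigma_n}\Big)(v_1^2-v_{p+1}^2)\ \ge\ 0.
\end{align*}
Hence $V(k)\le V(k-1)+\|d(k)\|^2$. Since $R_j\le g$ and $e(k)_N^*=0$, we obtain $\|e(k)\|^2\le gV(k)\le g\,\En(k)$.

\emph{Step 2: the upper bound for $s<p$.} WTOD removes the largest of the $s+1$ largest errors. By downward induction on $s$ and the Cauchy--Schwarz inequality,
\[
\|e(k)\|_{(s)}^2\le\frac{s}{s+1}\|e^-(k)\|_{(s+1)}^2
\le\frac{s}{s+1}\Big(a\sqrt{G_{s+1}\En(k-1)}+\|d(k)\|\Big)^2\le G_s\En(k).
\]

\emph{Step 3: the lower bound for $s\ge p$.} By Theorem~\ref{t:rank}(ii), it suffices to find profiles that end with $Sv=\mathbf 1_p$ and have cost tending to $p/g$. Put $q=ag/(a^2g+1)$. Then $q<1$: this is clear for $a\ge1$, and for $a<1$ the inequality $\psi(g)>0$ gives $q<a$. Let $U(k)=q^{-k}$ for $k\le0$ and $U(k)=0$ for $k>0$. For all $k\le0$ define
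\[
v_j(k)=U(k)\quad(j\le p),\qquad
v_{p+1+i}(k)=a^i\,\frac{\sigma_{n-i}}{\sigma_n}\,U(k+i)\quad(0\le i<n).
\]
The first $p+1$ entries are equal. The function $r\mapsto ar/(a^2r+1)$ is increasing and $\sigma_{n-i-1}\le g$, so $a\sigma_{n-i-1}\le q\sigma_{n-i}$. Together with $qU(l+1)\le U(l)$, this shows that $v(k)$ lies in the cone. Moreover $v(0)=\mathbf 1_{p+1}$, so $Sv(0)=\mathbf 1_p$. Substitution in \eqref{profile} gives
\[
\delta_j(k)=\frac{U(k)}{a^2g+1}\quad(j\le p),\qquad
\delta_{p+1+i}(k)=\frac{a^iU(k+i)}{\sigma_n}\quad(0\le i<n).
\]
Using $\sum_{i<n}a^{2i}=\sigma_n$ and \eqref{balance}, we find
\[
\sum_{k\le0}\|\delta(k)\|^2=\frac{1}{1-q^2}\Big(\frac{p}{(a^2g+1)^2}+\frac1{\sigma_n}\Big)
=\frac{p}{1-q^2}\Big(\frac1g-\frac{a^2g}{(a^2g+1)^2}\Big)=\frac pg.
\]
Now replace $v(k)$ by zero for $k<-T$ and shift time. This yields a profile of cost at most $p/g+\|v(-T)\|^2$, and $v(-T)\to0$ as $T\to\infty$.

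\emph{Step 4: the lower bound for $s<p$.} Suppose that $Sv=\mathbf 1_{s+1}$ can be reached at cost at most $(s+1)/G_{s+1}+\varepsilon$. Multiply that profile by $\theta=aG_{s+1}/(a^2G_{s+1}+1)$ and append the vector $\mathbf 1_{s+1}$. The new profile ends with $Sv=\mathbf 1_s$. Its cost is at most $\theta^2\varepsilon$ plus
\[
(s+1)\Big(\frac{\theta^2}{G_{s+1}}+(1-a\theta)^2\Big)=\frac{s+1}{a^2G_{s+1}+1}=\frac{s}{G_s}.
\]
Downward induction and Theorem~\ref{t:rank}(ii) finish the proof.
\end{proof}

\begin{corollary}\label{c:zoh}
For zero-order hold $(a=1)$, we have $p=\lfloor N/2\rfloor$ and
\[
g(g+1)=\lfloor N^2/4\rfloor,\qquad G_s=s\Big(H_p-H_s+\frac gp\Big)\quad(s\le p).
\]
In particular $G_1=\ln N+O(1)$. For odd $N$,
\[
G_N=\frac{N-1}{2},\qquad G_1=H_{(N-1)/2}.
\]
\end{corollary}

\begin{proof}
Here $\sigma_i=i$ and $\psi(r)=1/(r(r+1))$. Take $p=\lfloor N/2\rfloor$, $n=\lceil N/2\rceil$ and $g>0$ with $g(g+1)=pn$. Since $n-1\le p\le n$, we have $n-1\le g<n$. Then \eqref{balance} holds, and hence so does \eqref{root}. The recursion \eqref{Gs} becomes $G_s/s=G_{s+1}/(s+1)+1/(s+1)$. For odd $N$ we have $g=p$.
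\end{proof}

\begin{remark}
For RRP the least constant in \eqref{index} is $\sigma_{N-1}$ for every $s$. This follows from the Cauchy--Schwarz inequality, with equality for a suitable input on one node. For $a=1$ it equals $N-1$. The contraction estimate $\|e(k)\|\le\lambda(\|e(k-1)\|+\|d(k)\|)$ gives the same number, $\lambda^2/(1-\lambda^2)=N-1$, for WTOD. Corollary~\ref{c:zoh} shows that the true value is about half as large for the whole error, and logarithmic for the worst node.
\end{remark}

The order of transmissions carries information, so an elaborate estimator might be expected to improve on \eqref{hold}. In the worst case it does not. Call a deterministic protocol \emph{magnitude-based} if $o(k)$ depends only on the numbers $|e_m^-(j)|$ for $j\le k$ and on the packets $(o(j),y_{o(j)}(j))$ for $j<k$. Examples are RRP, and WTOD with ties broken by index.

\begin{theorem}\label{t:est}
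Consider the plant $x(k)=ax(k-1)+d(k)$, $x(0)=0$, $y(k)=x(k)$, with any $a>0$. Over all magnitude-based protocols, and all estimators $\hat x(k)$ that are functions of the packets received up to step $k$, the least $G$ such that
\[
\sup_k\|x(k)-\hat x(k)\|_{(s)}^2\le G\,\En(\infty)\quad\text{for all inputs}
\]
is $G_s$. It is attained by WTOD with $\hat x=\bar y$.
\end{theorem}

\begin{proof}
Attainment is Theorem~\ref{t:peak}. Conversely, fix a protocol and an input supported in $[1,T]$. Let $t_m$ be the last step in $[1,T]$ at which node $m$ transmits, or $0$ if there is none. Form a second input of the same energy by changing the sign of $d_m(k)$ for all $m$ and $k>t_m$.

Suppose the two runs produce the same packets before step $k\le T$. Then $e_m^-(k)$ is the same in both runs if $k\le t_m$, and changes sign if $k>t_m$. So $o(k)$ is the same. The packet is also the same, because $k\le t_{o(k)}$. By induction, $\bar y(T)$ and $\hat x(T)$ agree in the two runs, while the two states are $\bar y(T)\pm e(T)$. One of the two estimation errors therefore has norm at least $\|e(T)\|_{(s)}$. Now apply the lower bound of Theorem~\ref{t:peak}.
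\end{proof}

When $\bar y$ drives a dynamic filter or a controller, the accumulated error also matters.

\begin{theorem}\label{t:l2}
Let $a=1$. Under WTOD, $\sum_{k=1}^T\|e(k)\|^2\le\kappa^2\En(T)$ for all inputs and all $T$. No deterministic protocol has a smaller constant.
\end{theorem}

\begin{proof}
Set $d(k)=0$ for $k>T$, and let all signals vanish for $k\le0$. Put $u(k)=e(k)^*$. For an integer $t$, let $z_i=u_{N-i}(t+i)$, $0\le i<N$. By Theorem~\ref{t:rank}(i), $z_0=0$ and $z_i-z_{i-1}=\delta_{N-i+1}(t+i)$. Apply Lemma~\ref{l:wirt}(i) and sum over $t$. Each $u_j(k)^2$ with $j<N$ occurs once on the left, and each $\delta_j(k)^2$ occurs at most once on the right. This proves the bound.

For the converse, let $z$ be the extremal sequence of Lemma~\ref{l:wirt}(i), and take the profile $v(k)=(z_{N-1},z_{N-1},z_{N-2},\dots,z_1)$ for $k\ge1$. It satisfies $\|Sv(k)\|^2=\kappa^2\|\delta(k)\|^2$ for $k\ge2$. Apply Theorem~\ref{t:rank}(ii) and let $T\to\infty$.
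\end{proof}

\begin{remark}
The contraction estimate bounds the $\ell_2$ gain by $\lambda/(1-\lambda)\sim2N$, whereas $\kappa\sim2N/\pi$. The upper bounds of Theorems~\ref{t:peak} and~\ref{t:l2} hold on every sample path. For the MJNNs of \cite{ZC} with zero initial error, they give
\[
\E\sup_k\|e(k)\|^2\le g\,\E\,\En(\infty),\qquad \E\sum_k\|e(k)\|^2\le\kappa^2\,\E\,\En(\infty),
\]
whatever the delays and transition probabilities. The lower bounds range over all inputs, and a particular network need not attain them.
\end{remark}

A single channel sampled at intervals of at most $h$ has $L_2$ gain at most $2h/\pi$ from $\dot y$ to the error \cite{Mir,LF}. The same bound holds under WTOD, although a node may wait arbitrarily long.

\begin{theorem}\label{t:ct}
Let $y(t)$ be locally absolutely continuous. Let WTOD with zero-order hold act at times $t_1<t_2<\cdots\to\infty$, where $t_0=0<t_1$ and $t_{k+N}-t_k\le h$ for all $k\ge0$. Then, for any initial error and all $T$,
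\[
\|e\|_{L_2[0,T]}\le\frac{2h}{\pi}\|\dot y\|_{L_2[0,T]}+\sqrt h\,\|e(0)\|.
\]
For $t_k=kh/N$ the constant $2h/\pi$ cannot be reduced.
\end{theorem}

\begin{proof}
Put $u(t)=e(t)^*$. By Lemma~\ref{l:sort}, $u$ is absolutely continuous between transmissions, with $\|\dot u\|\le\|\dot y\|$ almost everywhere. At a transmission, $u(t_k)=Su(t_k-)$. For $k\ge1-N$ define
\[
z_k(t)=u_{N-i}(t)\quad\text{on }[t_{k+i},t_{k+i+1}),\qquad \max\{0,-k\}\le i<N.
\]
Each $z_k$ is absolutely continuous on an interval of length at most $h$. Its initial value $c_k$ is $0$ for $k\ge1$ and $u_{N+k}(0)$ for $k\le0$. At any time, the functions $z_k$ that are defined list the components of $u$ exactly once. Apply Lemma~\ref{l:wirt}(ii) to $z_k-c_k$ on the part of its interval inside $[0,T]$. Summing over $k$ and using Minkowski's inequality gives the bound.

For sharpness, let the nodes have initial ages $0,h/N,\dots,(N-1)h/N$. Choose $y$ so that a node of age $\theta$ has error $\sin\frac{\pi\theta}{2h}$ along a fixed unit vector. WTOD then always serves the oldest node. On every interval $[t_k,t_{k+1}]$, the ratio of the $L_2$ norms of $e$ and $\dot y$ is $2h/\pi$.
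\end{proof}

\begin{remark}
Suppose that a possibly nonlinear closed loop satisfies $\|\dot y\|\le L\|e\|+\chi$, where the $L_2$ gain from $e$ to the signal $\chi$ is at most $\beta$. By Theorem~\ref{t:ct} and the small-gain argument, $e$ and $\dot y$ lie in $L_2$ whenever all transmission intervals are at most some
\[
\tau<\frac{\pi}{2N(L+\beta)}.
\]
The bound of \cite{CTN} for the same data is the time in which $\dot\phi=-2L\phi-\beta(\phi^2+1)$ goes from $1/\lambda$ to $\lambda$. Since $\dot\phi\le-2(L+\beta)\phi$, this time is at most $\ln\frac{N}{N-1}\big/(2(L+\beta))$. The improvement is therefore by a factor of at least $\pi/(N\ln\frac{N}{N-1})$, which exceeds $2.26$ and tends to $\pi$. Note that \cite{CTN} needs the bound $L\|e\|+\chi$ only for $\frac{d}{dt}\|e\|$, while we need it for $\|\dot e\|=\|\dot y\|$. We make no comparison with numerical tests tailored to one linear plant.
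\end{remark}

The index of \cite{ZC} bounds an expected error by the energy of a deterministic disturbance. This leaves room for randomization, to which Theorem~\ref{t:rank}(ii) does not apply.

\begin{theorem}\label{t:rand}
Let $a=1$ and consider deterministic inputs.

\noindent\textup{(i)} The least $G$ for which some randomized protocol satisfies $\sup_k\E\|e(k)\|^2\le G\,\En(\infty)$ for all inputs is $\kappa^2/N$. It is attained by RRP with a uniformly random starting node.

\noindent\textup{(ii)} There is a randomized protocol, which uses all the numbers $|d_m(k)|$, such that for every $N$ and every input,
\[
\Big(\E\sup_k\max_m|e_m(k)|^2\Big)^{1/2}\le\big(\sqrt6+\tfrac12\big)\sqrt{\En(\infty)}.
\]
No randomized protocol achieves a constant below $\sqrt{(N-1)/N}$.
\end{theorem}

\begin{proof}
\emph{Lower bounds.} Let $0=z_0<z_1<\dots<z_{N-1}$ and $T=N-1$. At step $N-i$, for $1\le i<N$, give every node an input of size $z_i-z_{i-1}$ in a fixed direction. The energy is $N\sum_i(z_i-z_{i-1})^2$. Under any schedule, at least $N-i$ nodes are not served in the last $i$ steps, so $e(T)_{N-i}^*\ge z_i$. The extremal sequence of Lemma~\ref{l:wirt}(i) gives the lower bound in (i). The choice $z_i=i$ gives the one in (ii).

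\emph{Upper bound in \textup{(i)}.} Extend the cycle to $k\le0$, with $d(k)=0$ there. The time since the last slot of node $m$ is uniform on $\{0,\dots,N-1\}$. Lemma~\ref{l:wirt}(i) yields
\[
\E|e_m(k)|^2\le\frac1N\sum_{i=1}^{N-1}\Big(\sum_{l=0}^{i-1}|d_m(k-l)|\Big)^2\le\frac{\kappa^2}{N}\sum_{j}|d_m(j)|^2.
\]
Summing over $m$ proves (i).

\emph{The protocol in \textup{(ii)}.} We apply the random thresholds of \cite{BFK} to the energy shares $w_m(k)=|d_m(k)|^2/\|d(k)\|^2$, taken as $0$ if $d(k)=0$. Let $\rho=1/6$, and let $\theta_1,\dots,\theta_N$ be independent and uniform on $[0,1)$. Node $m$ issues a request at step $k$ if $\lfloor\theta_m+\rho\sum_{j\le k}w_m(j)\rfloor$ increases at that step. New requests join a first-in first-out queue, and then the first request in the queue is served. If the queue is empty, node $1$ transmits.

Fix a horizon $T$. Call a step \emph{busy} if the queue is nonempty at its end. Let $B(j)$ be the length of the maximal run of busy steps in $[1,T]$ that contains $j$, or $0$ if $j$ is not busy. A maximal run of length $\ell$ starts from an empty queue, serves $\ell$ requests and leaves at least one. So at least $\ell+1$ requests arrive during it.

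In a fixed interval of $\ell$ steps, the number of requests of each node is an integer plus a Bernoulli variable, with mean $\rho$ times the sum of its shares. The total is thus a sum of independent Bernoulli variables, some possibly constant, with mean at most $\rho\ell$. By a union bound over subsets of size $\ell+1$, it reaches $\ell+1$ with probability at most
\[
\frac{(\rho\ell)^{\ell+1}}{(\ell+1)!}\le\rho^2(\mathrm e\rho)^{\ell-1},
\]
where we used $\ell^\ell/\ell!\le\mathrm e^{\ell-1}$. At most $\ell$ intervals of length $\ell$ contain $j$, so
\begin{equation}\label{busy}
\E B(j)\le\rho^2\sum_{\ell\ge1}\ell^2(\mathrm e\rho)^{\ell-1}=\rho^2\frac{1+\mathrm e\rho}{(1-\mathrm e\rho)^3}<\frac14.
\end{equation}

Now fix $m$ and $k\le T$. Let $k_1$ be the issue time of the oldest request of node $m$ still waiting at the end of step $k$, or $k+1$ if there is none. Let $k_0$ be the time of its last request before $k_1$, or $0$ if there is none. The error of node $m$ was zero at some step in $[k_0,k]$, so $|e_m(k)|\le\sum_{k_0<j\le k}|d_m(j)|$.

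Node $m$ issued no request strictly between $k_0$ and $k_1$, so $\sum_{k_0<j<k_1}w_m(j)<6$. The Cauchy--Schwarz inequality gives
\[
\sum_{k_0<j<k_1}|d_m(j)|=\sum_{k_0<j<k_1}\sqrt{w_m(j)}\,\|d(j)\|\le\sqrt{6\,\En(T)}.
\]
The steps $k_1,\dots,k$ are busy, so $B(j)\ge k-k_1+1$ for each of them. Hence
\[
\Big(\sum_{j=k_1}^k|d_m(j)|\Big)^2\le Z:=\sum_{j=1}^TB(j)\|d(j)\|^2.
\]
Thus $|e_m(k)|\le\sqrt{6\,\En(T)}+\sqrt Z$ for all $m$ and all $k\le T$ simultaneously. By \eqref{busy}, $\E Z\le\En(T)/4$. Minkowski's inequality and the limit $T\to\infty$ complete the proof.
\end{proof}

\begin{remark}
The constant in (ii) is not optimized, and it is below $\sqrt{G_1}$ only for thousands of nodes. Its purpose is to show that the growth of $G_1$ with $N$ is due to determinism.
\end{remark}

\section{A Numerical Example}

Take $a=1$ and three scalar nodes with unit weights. Corollary~\ref{c:zoh} gives $G_1=G_3=1$, and the extremal input of Theorem~\ref{t:peak} can be checked by hand. Start with $d(1)=(1,1,1)$. At steps $k=2,\dots,T-1$, give $2^{k-1}$ to the node just served and $2^{k-2}$ to each of the other two. All three errors then equal $2^{k-1}$ before the transmission. At step $T$, give $2^{T-2}$ only to the two nodes not just served. Under any deterministic protocol an error of size $2^{T-1}$ remains, and the energy is $4^{T-1}+1$. The ratio of squared error to energy tends to $1$.

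For the unstable value $a=\sqrt2$ with $N=3$, equation \eqref{root} gives $g=(1+\sqrt7)/2\approx1.823$, against $3$ for RRP. Here $a\lambda>1$, so the contraction estimate gives no finite bound.

Table~\ref{tab} evaluates the formulas for zero-order hold.

\begin{table}[h]
\centering
\caption{Gains for $a=1$. The columns marked ``contraction'' are the bounds obtained from $\lambda$. The other columns are exact values, rounded.}\label{tab}
\medskip
\begin{tabular}{r|cccc|cc}
\hline
&\multicolumn{4}{c|}{squared $L_2$-$L_\infty$ gain}&\multicolumn{2}{c}{$\ell_2$ gain}\\
$N$&contraction&$G_N$&$G_1$&randomized, $\kappa^2/N$&contraction&$\kappa$\\
\hline
2&1&0.618&0.618&0.500&2.414&1\\
3&2&1&1&0.873&4.449&1.618\\
5&4&2&1.5&1.658&8.472&2.879\\
11&10&5&2.283&4.070&20.49&6.691\\
101&100&50&4.499&40.53&200.5&63.98\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}

In rank coordinates, the WTOD protocol is a linear shift on a cone. When input and error carry the weights of the protocol, this yields its exact $L_2$-$L_\infty$ gains, its exact $\ell_2$ gain under zero-order hold, and its minimax optimality among deterministic protocols. For zero-order hold and deterministic inputs, randomization lowers the squared peak gain by the asymptotic factor $8/\pi^2$ and makes the worst-node gain bounded in $N$. We have not determined the best constant in Theorem~\ref{t:rand}(ii). The problem also remains open when input and error carry different weights, or when the nodes have different prediction factors, since sorting then no longer respects the norms or the dynamics.

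\end{document}
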